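\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sharp resolution of scattered sensors for the wave equation. Application to Gaussian process regression and optimal design}
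\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the initial conditions of the 3 dimensional wave equation from noisy time series recorded by $q$ point sensors. We show that sensors with limiting distribution $\mu$ cannot stably resolve frequencies beyond $\kappa(\mu)\sqrt q$, where $\kappa(\mu)$ is given by a minimum cut problem on light rays. We then show that independent random sensors reach this threshold, without losing a logarithm or even a constant factor. For high sampling rates, we deduce that the minimax error over the unit ball of $H^s\times H^{s-1}$ is equivalent to $(\kappa(\mu)\sqrt q)^{-s}$, and that Gaussian process regression with a wave equation kernel attains it. Optimal sensor placement reduces asymptotically to maximizing the concave function $\kappa^2$. Finally, we prove that cubic grids only reach frequency $q^{1/3+o(1)}$, and that a concentric sphere of sensors around a ball is suboptimal.
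\end{abstract}

{\footnotesize Keywords: wave equation, Gaussian process regression, sensor placement, sampling theory, geometric control, random matrices.}

\section{Introduction}
A statistical model built on a physical law should need fewer measurements than a generic one. An experimenter needs this principle in quantitative form: how many sensors does a given accuracy require, and where should they go? For waves, sensors are expensive while time samples are cheap, so that the relevant budget is the number of sensors.

Henderson, Noble and Roustant \cite{HNR} reconstruct the initial conditions of the free space wave equation by Gaussian process regression with a kernel adapted to the equation, a method they call WIGPR. Unlike the inversion formulas of photoacoustic tomography (PAT), it accepts sensors scattered through a volume. They observe numerically that the error depends little on the layout, and suggest that good sensors are nearly orthogonal for the kernel. They leave open both the accuracy of the method and the optimal placement of the sensors (\cite{HNR}, Section 3.4.1).

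We answer both questions asymptotically in the number $q$ of sensors, with no symmetry assumption on the source. For initial conditions supported in $\overline\Omega$ and observed during $[0,T]$, the answer is governed by
\begin{equation}\label{eq:kappa}
\kappa(\mu)^2=\pi\,\inf_{g\ge0}\ \frac{\int_0^T\int_{\R^3}g(y,t)\,\mu(dy)\,dt}{\int_\Omega\int_S\min_{t\in[0,T]}g(x+t\gamma,t)\,d\gamma\,dx},
\end{equation}
where $\mu$ is the distribution of the sensors and $d\gamma$ the uniform probability on the unit sphere $S$. Every layout with distribution $\mu$ misses some waves of frequency just above $\kappa(\mu)\sqrt q$, and a random layout sees all the waves below that frequency (Theorem \ref{th:sampling}). The worst-case error of WIGPR with random sensors is equivalent to $(\kappa(\mu)\sqrt q)^{-s}$ for data of smoothness $s$. No other estimator, and no other layout with the same distribution, does asymptotically better (Theorem \ref{th:risk}).

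This differs from static sampling, where a grid reaches the critical density of Landau \cite{Landau} and random points fail because they leave holes \cite{BG}. For waves the roles are exchanged: random sensors are optimal, and the cubic grid loses a power of $q$ (Proposition \ref{prop:grid}).

\paragraph{Related literature}
The kernels of WIGPR were derived in \cite{HNRb}; other Gaussian priors for waves appear in \cite{HLR,STLJ}. Nyquist conditions for detectors on a curve or a surface are given in \cite{Halt,Math}. The closest lower bound we know is that of Stefanov \cite{Stef}, who extends Landau's theorem by bounding the total number of samples by a phase space volume. Theorem \ref{th:sampling}$(i)$ applies this counting idea to every bundle of rays at once. For random microphones, Chardon, Cohen and Daudet \cite{CCD} prove stability of least squares at one fixed frequency, with logarithmic oversampling. Sparse sources are treated in \cite{Fel}, also up to logarithms. In space-time sampling of diffusions, irregular sets are known to outperform arithmetic progressions \cite{AGH,UZ}. Ammari and Sini \cite{AS} study the dual control problem for a fixed finite set of points.

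For observation on an open set, stability is governed by the geometric control condition \cite{BLR}, and the observation set is optimized in \cite{PTZ,BBP}. Formula \eqref{eq:kappa} is a quantitative form of that condition. We know of no earlier matching necessary and sufficient sensor count for scattered layouts.

Our proof combines a scaling argument in the spirit of Sinkhorn and Knopp \cite{SK} and Forster \cite{For} with a smallest eigenvalue bound of Bai--Yin type \cite{BY}. Marchenko--Pastur statistics for waves at random points were found in physics \cite{SG}, and related bulk laws are proved for incoherent frames in \cite{Kun}. We need to exclude even a single small eigenvalue. Tracking a random matrix by martingales is inspired by \cite{vSW}, and keeping part of the sample in reserve is the sprinkling device of percolation theory.

\paragraph{Organization of the paper}
Section 2 describes the inverse problem and the estimator. Section 3 states the results, and Section 4 applies them to three geometries. Section 5 concludes. The proofs are in the appendix.

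\paragraph{Notations}
The source region $\Omega\subset\R^3$ is nonempty, open and bounded, with $|\partial\Omega|=0$, and $\Omega_r=\Omega+B(0,r)$. We set $I=[0,T]$, and $I_\eta$ is $I$ shortened by $\eta$ at both ends. A pair $(x,\gamma)\in\R^3\times S$ is identified with the \emph{ray} $t\mapsto(x+t\gamma,t)$, $t\in I$. A set $E$ of rays has measure $|E|=\int_Edx\,d\gamma$. We write $D=-i\nabla$, $\langle D\rangle=(1-\Delta)^{1/2}$, and $\preceq$ for the order of self-adjoint operators. The symbol $a\ll b$ means $a=o(b)$. A quantity is \emph{negligible} if it is $O(q^{-m})$ for every $m$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\section{Background on Gaussian process regression for waves}
\subsection{The inverse problem}
The wave speed is known and normalized to $1$; for a speed $c$, replace $T$ by $cT$. Given $U=(u_0,v_0)$, let $w_U$ solve
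\[
\partial_t^2w-\Delta w=0\ \text{ in }\R^3\times\R,\qquad w(\cdot,0)=u_0,\quad\partial_tw(\cdot,0)=v_0 .
\]
Let $\cH^r$ be the Hilbert space of real pairs supported in $\overline\Omega$ with finite norm
\[
\|U\|_r^2=\|\langle D\rangle^ru_0\|_{L^2}^2+\|\langle D\rangle^{r-1}v_0\|_{L^2}^2 .
\]
We fix $s\ge2$, so that $w_U$ is continuous for $U\in\cH^s$. A \emph{layout} is a family $X=(x_1,\dots,x_q)$ of points of $\R^3$. We set
\[
\mu_X=\frac1q\sum_{i=1}^q\delta_{x_i},\qquad\|U\|_X^2=\frac1q\sum_{i=1}^q\int_I|w_U(x_i,t)|^2dt .
\]
Each sensor is read at the times $t_j=jT/N$, $1\le j\le N$. This gives $n=qN$ observations $Y_{ij}=w_U(x_i,t_j)+\epsilon_{ij}$, where the $\epsilon_{ij}$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is fixed.

\subsection{Kriging equations}
For $z=(x,t)$, let $R_z\in\cH^s$ represent the linear form $U\mapsto w_U(z)$, and let $k_{\rm w}(z,z')=\langle R_z,R_{z'}\rangle_s$. For $s>5/2$, this is the kernel of \cite{HNR}, Proposition 3.1, when the priors on $u_0$ and $v_0$ are Mat\'ern fields of orders $s-3/2$ and $s-5/2$ conditioned to vanish outside $\overline\Omega$. If $\mathbf z$ lists the points $(x_i,t_j)$, the Kriging mean with regularization $\tau>0$ is
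\[
\tilde m(z)=k_{\rm w}(\mathbf z,z)^T\big(k_{\rm w}(\mathbf z,\mathbf z)+n\tau^2/T\big)^{-1}Y .
\]
It is a wave, whose initial condition $\tilde U$ minimizes $\frac Tn\sum|Y_{ij}-w_U(x_i,t_j)|^2+\tau^2\|U\|_s^2$ over $\cH^s$. We compare its worst-case error with the best one over all estimators $\hat U$:
\[
\cR_{\rm GP}(X)=\sup_{\|U\|_s\le1}\E\|U-\tilde U\|_0,\qquad\cR(X)=\inf_{\hat U}\sup_{\|U\|_s\le1}\E\|U-\hat U\|_0 .
\]
The expectations are over the noise only. We let $q\to\infty$ and assume throughout that
\begin{equation}\label{eq:regime}
q^{s+1/2}\ll N\le q^{O(1)},\qquad n^{-s/(2s+3)}\ll\tau\ll q^{-s/2}.
\end{equation}
The lower bound on $N$ says exactly that the usual noise-limited rate $n^{-s/(2s+3)}$ is $o(q^{-s/2})$. Thus \eqref{eq:regime} describes the regime in which accuracy is limited by the number of sensors.

\section{The resolution of scattered sensors}
\subsection{The resolution constant}
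Let $\mathcal G$ be the set of nonnegative $g\in C_c(\R^3\times I)$, and let $\underline g(x,\gamma)=\min_{t\in I}g(x+t\gamma,t)$. For a finite measure $\mu$, define $\kappa(\mu)$ by \eqref{eq:kappa}, the infimum being over those $g\in\mathcal G$ for which the denominator is positive. As an infimum of vaguely continuous linear forms, $\kappa^2$ is concave, homogeneous of degree one and upper semicontinuous. Hence $\kappa$ attains a maximum $\kappa_*$ on the measures of mass at most $1$. Proposition \ref{prop:ex}$(i)$ shows that $0<\kappa_*<\infty$, so the maximizers are probability measures.

The constant has the following meaning. Let $Z$ be a space-time region and $E$ the set of rays from $\Omega$ that stay in $Z$. In a frequency band $[k,k+dk]$, the waves carried by $E$ have $k^2|E|\,dk/2\pi^2$ degrees of freedom. Inside $Z$ the sensors collect $q(\mu\otimes dt)(Z)\,dk/2\pi$ numbers. The inequality $k\le\kappa(\mu)\sqrt q$ says that the second count dominates the first for every $Z$. This is the condition of Hall's marriage theorem, with rays to be matched to instants of the recordings.

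We call a probability measure $\mu$ \emph{admissible} if it has a bounded, compactly supported, lower semicontinuous density $p$, and if for each $(x,\gamma)\in\overline\Omega\times S$ we have $p(x+t\gamma)>0$ for some $t$ interior to $I$. This is the geometric control condition. An example is the uniform distribution on a bounded open set containing $\overline\Omega$. The first result turns Hall's condition into weights $\alpha$ under which no instant of any sensor is overloaded.

\begin{proposition}\label{prop:weights}
Let $\mu$ be admissible. Then $\kappa(\mu)>0$. For $0<\ell<\kappa(\mu)^2/\pi$, there exist
\begin{itemize}
\item $\eta>0$ and a Borel function $\alpha:\R^3\times I_\eta\to[0,1]$ whose space derivatives of every order are bounded,
\item $p_1\in C_c^\infty(\R^3)$ with $0\le p_1\le p$,
\item a smooth function $V\ge0$, zero near $\overline\Omega$ and constant outside a compact set,
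\end{itemize}
such that $M(x,\gamma)=V(x)+\int_{I_\eta}\alpha(x+t\gamma,t)p_1(x+t\gamma)\,dt$ has a positive lower bound and
\begin{equation}\label{eq:load}
\alpha(y,t)\int_S\frac{d\gamma}{M(y-t\gamma,\gamma)}\le\frac1\ell\qquad\forall(y,t)\in\R^3\times I_\eta .
\end{equation}
\end{proposition}

\subsection{Nearly orthogonal sensors}
The next tool exploits the near orthogonality suggested in \cite{HNR}. Each sensor will contribute one operator $A_i$. The matrix Chernoff inequality would require $\|A_i\|=O(1/\log q)$, whereas reaching $\kappa(\mu)$ forces $\|A_i\|$ to be arbitrarily close to $1$.

\begin{proposition}\label{prop:matrix}
For every $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. Fix $C_0$ and $\eps_0\in(0,1/2)$. Let $A,A_1,\dots,A_q$ be i.i.d. positive semidefinite operators on a Hilbert space, with values in a set $\mathcal A$ covered by $q^{C_0}$ balls of radius $q^{-2}$ in operator norm. Assume that $\Sigma:=q\,\E A\preceq1$ and that, for every $A'\in\mathcal A$,
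\[
\|A'\|\le\rho,\qquad\tr A'\le q^{C_0},\qquad\mathbb P\big(\|AA'\|>q^{-\eps_0}\big)\le q^{-1-\eps_0}.
\]
Then $\sum_{i=1}^qA_i\succeq\Sigma-(1-c_\rho)$ with overwhelming probability.
\end{proposition}

\subsection{A sharp sampling theorem}
A \emph{random layout with law $\mu$} consists of the first $q$ terms of an i.i.d. sequence with law $\mu$.

\begin{theorem}\label{th:sampling}
$(i)$ Let $X_q$ be any layouts of $q$ sensors such that $\mu_{X_q}\to\mu$ vaguely, possibly along a subsequence, and let $\kappa>\kappa(\mu)$. For large $q$ there is a real $U_q\in C_c^\infty(\Omega)^2$ such that
\[
\|U_q\|_0=1,\qquad\|U_q\|_s\le(\kappa\sqrt q)^s,\qquad\max_{i\le q,\ t\in I}|w_{U_q}(x_i,t)|\ \text{ is negligible.}
\]
$(ii)$ Let $X_q$ be a random layout with admissible law $\mu$, and let $0<\kappa<\kappa(\mu)$. There is a deterministic $C$ such that almost surely, for all large $q$,
\begin{equation}\label{eq:sampling}
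\|U\|_0\le C\|U\|_{X_q}+(\kappa\sqrt q)^{-s}\|U\|_s\qquad\forall U\in\cH^s .
\end{equation}
\end{theorem}

By $(i)$, inequality \eqref{eq:sampling} fails for every $\kappa>\kappa(\mu)$, even if the layout is designed and $C$ is allowed to grow polynomially in $q$. It has the form of the sampling inequalities of scattered data approximation \cite{NWW}, with $1/(\kappa\sqrt q)$ in place of the fill distance, which is at least of order $q^{-1/3}$.

\subsection{Reconstruction error and optimal sensor locations}
\begin{theorem}\label{th:risk}
Assume \eqref{eq:regime}.

\noindent$(i)$ If $\mu_{X_q}\to\mu$ vaguely, then $\liminf q^{s/2}\cR(X_q)\ge\kappa(\mu)^{-s}$.

\noindent$(ii)$ If $X_q$ is a random layout with admissible law $\mu$, then almost surely
\[
\lim_{q\to\infty}q^{s/2}\cR_{\rm GP}(X_q)=\lim_{q\to\infty}q^{s/2}\cR(X_q)=\kappa(\mu)^{-s}.
\]
$(iii)$ The supremum of $\kappa$ over admissible measures is $\kappa_*$. Taking infima over all layouts of $q$ sensors in $\R^3$,
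\[
\lim_{q\to\infty}q^{s/2}\inf_X\cR_{\rm GP}(X)=\lim_{q\to\infty}q^{s/2}\inf_X\cR(X)=\kappa_*^{-s}.
\]
If a sequence $X_q$ attains this limit, every vague limit point of $\mu_{X_q}$ maximizes $\kappa$.
\end{theorem}

To come within any factor $1+\eps$ of the optimum for large $q$, it thus suffices to nearly maximize the concave function $\kappa^2$ and to draw the sensors independently. The distribution to be used depends only on $\Omega$ and $T$, and not on $s$ or $\sigma$. Point $(ii)$ also shows that the leading term of the error does not depend on the draw. This agrees with the experiments of \cite{HNR}, although these use Latin hypercubes, which $(ii)$ does not cover.

\begin{remark}[Photoacoustic tomography]
If $v_0=0$ is known, both theorems hold with $I$ replaced by $[-T,T]$ in the definitions of $\kappa$ and of admissibility. Indeed, the proofs apply unchanged to this window, and $w_U$ is even in $t$. The only modification is to take $U=(f,0)$ in Step 3 of the proof of Theorem \ref{th:sampling}$(i)$.
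\end{remark}

\section{Test cases}
\subsection{Cubic grids}
The sensors of a grid are well separated, hence nearly orthogonal in pairs. Nevertheless, their time series do not improve on the exponent $s/3$ of static interpolation.

\begin{proposition}\label{prop:grid}
Assume \eqref{eq:regime} and $X_q\subset h\mathbb Z^3$ with $h\asymp q^{-1/3}$. For every $\eps>0$ we have $\cR(X_q)\ge q^{-s/3-\eps}$ for large $q$.
\end{proposition}

\subsection{Short recordings and enclosing spheres}
\begin{proposition}\label{prop:ex}
$(i)$ If $\mu$ is uniform on $\Omega_T$, then
\[
\frac{\pi T}{|\Omega_T|}\le\kappa(\mu)^2\le\kappa_*^2\le\frac{\pi\min(T,\operatorname{diam}\Omega)}{|\Omega|}.
\]
$(ii)$ Let $\Omega$ be the unit ball and $T\ge2$. Every probability measure $\mu$ on a concentric sphere of radius $R\ge1$ has $\kappa(\mu)\le1$, with equality for the uniform measure on $\partial\Omega$. However, $1<\kappa_*^2\le3/2$.
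\end{proposition}

Uniform scattering is therefore optimal in the limit of short recordings, where frequency $k$ requires about $k^2|\Omega|/\pi T$ sensors. For a ball and long recordings, with both initial conditions unknown, suitably scattered sensors are strictly better than every layout on a fixed concentric enclosing sphere.

\section{Conclusion and perspectives}
One constant $\kappa(\mu)$ determines the resolution of scattered sensors, the minimax error and the asymptotically optimal designs. Random sensors and WIGPR together attain it.

The results are asymptotic. The constant $C$ in \eqref{eq:sampling} comes partly from compactness and is not explicit. The lower bounds use the presence of noise, and say nothing about exact interpolation of exact data. We have not identified the maximizers of $\kappa$ for a ball, nor found deterministic layouts that reach $\kappa(\mu)$. Unknown or variable wave speeds also remain to be treated.

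\begin{thebibliography}{99}\small
\bibitem{AGH} A. Aldroubi, K. Gr\"ochenig, L. Huang, P. Jaming, I. Krishtal, J. L. Romero. Sampling the flow of a bandlimited function. arXiv:2004.14032.
\bibitem{AS} K. Ammari, M. Sini. Controllability of acoustic waves by point sources: reachable states and stable reconstruction. arXiv:2611.20059.
\bibitem{BY} Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21, 1993.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{BG} R. Bass, K. Gr\"ochenig. Random sampling of bandlimited functions. \emph{Israel J. Math.} 177, 2010.
\bibitem{BBP} M. Bergounioux, \'E. Bretin, Y. Privat. How locating sensors in thermo-acoustic tomography? arXiv:1809.07060.
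\bibitem{CCD} G. Chardon, A. Cohen, L. Daudet. Sampling and reconstruction of solutions to the Helmholtz equation. arXiv:1301.0237.
\bibitem{Fel} A. Felisi. Recovery guarantees for compressed sensing photoacoustic tomography. arXiv:2502.08846.
\bibitem{For} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{Halt} M. Haltmeier. Sampling conditions for the circular Radon transform. \emph{IEEE Trans. Image Process.} 25, 2016.
\bibitem{HLR} M. H\"ark\"onen, M. Lange-Hegermann, B. Rai\c t\u a. Gaussian process priors for systems of linear partial differential equations with constant coefficients. arXiv:2212.14319.
\bibitem{HNRb} I. Henderson, P. Noble, O. Roustant. Characterization of the second order random fields subject to linear distributional PDE constraints. \emph{Bernoulli} 29, 2023.
\bibitem{HNR} I. Henderson, P. Noble, O. Roustant. Covariance models and Gaussian process regression for the wave equation. Application to related inverse problems. arXiv:2311.05205.
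\bibitem{Kun} D. Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543.
\bibitem{Landau} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117, 1967.
\bibitem{Math} C. Mathison. Sampling in thermoacoustic tomography. arXiv:1912.04362.
\bibitem{NWW} F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74, 2005.
\bibitem{NS} A. Nica, R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{PTZ} Y. Privat, E. Tr\'elat, E. Zuazua. Optimal observability of the multi-dimensional wave and Schr\"odinger equations in quantum ergodic domains. \emph{J. Eur. Math. Soc.} 18, 2016.
\bibitem{SK} R. Sinkhorn, P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. \emph{Pacific J. Math.} 21, 1967.
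\bibitem{SG} S. Skipetrov, A. Goetschy. Eigenvalue distributions of large Euclidean random matrices for waves in random media. \emph{J. Phys. A} 44, 2011.
\bibitem{vSW} P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24, 2019.
\bibitem{Stef} P. Stefanov. Semiclassical sampling and discretization of certain linear inverse problems. arXiv:1811.01240.
\bibitem{STLJ} D. Sundstr\"om, F. Tronarp, J. Lindstr\"om, A. Jakobsson. Causal spatio-temporal sound field reconstruction. arXiv:2605.20403.
\bibitem{Tay} M. Taylor. \emph{Pseudodifferential Operators}. Princeton University Press, 1981.
\bibitem{Tr1} J. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 2011.
\bibitem{Tr2} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{UZ} A. Ulanovskii, I. Zlotnikov. Reconstruction of bandlimited functions from space-time samples. arXiv:2007.11366.
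\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Classical tools and two lemmas}
\paragraph{Matrix concentration}
If $0\preceq D_j\preceq R$ are independent $d\times d$ matrices with $\|\sum\E D_j\|\le R$, then $\mathbb P(\|\sum D_j\|\ge uR)\le d(e/u)^u$ for $u\ge e$ (Chernoff, \cite{Tr2}). Let $(Y_j)$ be a $d_1\times d_2$ matrix martingale started at $0$. If its increments have norm at most $R$, and its row and column predictable quadratic variations have norm at most $R^2$, then $\mathbb P(\max\|Y_j\|\ge uR)\le(d_1+d_2)e^{-u^2/(2+2u/3)}$ (Freedman, \cite{Tr1}).

\paragraph{Marchenko--Pastur laws}
Let $\varrho\in(0,1)$ and $t\in[0,1]$. The free Poisson law with rate $t/\varrho$ and jump $\varrho$ (\cite{NS}, Lecture 12) is supported in $[0,4]$, and in $[(\sqrt t-\sqrt\varrho)^2,4]$ if $t>\varrho$. Its moments $m_a(t)$ are polynomials of degree $a$ with nonnegative coefficients, with $m_1=t$ and $m_2=t^2+\varrho t$. The series $G=\sum_{a\ge0}m_az^{-a-1}$ solves $z=1/G+t/(1-\varrho G)$. Differentiation gives $\partial_tG=-\partial_zG/(1-\varrho G)$, that is,
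\begin{equation}\label{eq:MP}
m_a'=\sum_{k+l+k'=a-1}\bar\Gamma_l\,m_{k+k'},\qquad\text{where }\ \sum_{l\ge0}\bar\Gamma_lz^{-l}=(1-\varrho G)^{-1}.
\end{equation}

\paragraph{Microlocal analysis}
We use the calculus of the symbol classes $S^m_{1,0}(\R^3\times\R^3)$, G\aa rding's inequality, propagation of singularities and Egorov's theorem \cite{Tay}. In this calculus, $|\xi|$ and $\xi/|\xi|$ are smoothed for $|\xi|\le1$. Egorov's theorem says that if $\sB$ has principal symbol $\beta(x,\xi)$, then $e^{-it|D|}\sB e^{it|D|}$ is pseudodifferential with principal symbol $\beta(x-t\xi/|\xi|,\xi)$, uniformly for bounded $t$.

\medskip
For a Borel set $Z\subset\R^3\times I$ and a bounded open set $O\subset\R^3$, let $E_O(Z)$ be the set of rays in $O\times S$ that lie in $Z$ for almost every $t\in I$.

\begin{lemma}\label{lem:rays}
$(a)$ Let $p\ge0$ be bounded with compact support, and $\ell\ge0$. Then $\ell\int_{O\times S}\underline g\le\int gp$ for all $g\in\mathcal G$ if and only if $\ell|E_O(Z)|\le\int_Zp$ for all Borel $Z$.

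\noindent$(b)$ If each ray of a set $E$ spends a time at least $a>0$ in $Z$, then $|E|\le C(a,T)|Z|^{4/3}$.
\end{lemma}
\begin{proof}
$(a)$ For the ``if'' part, take $Z=\{g>u\}$ and integrate over $u>0$. Conversely, let $\phi$ be a mollifier on $\R^4$. Let $g$ be its convolution with the indicator of $Z\cup(\R^3\times I^c)$, cut off for large $|y|$. The space-time translate of a ray is a ray, so for every $t\in I$ and $x\in O$,
\[
g(x+t\gamma,t)\ge\int\one_{E_O(Z)}(x',\gamma)\Big(\int\phi(x-x'+r\gamma,r)\,dr\Big)dx'.
\]
The inner integral is an approximate identity in $x-x'$. As $\phi$ concentrates, we get $\liminf\int_{O\times S}\underline g\ge|E_O(Z)|$, while $\int gp\to\int_Zp$.

$(b)$ For each ray of $E$, the pairs of times $(t,t')$ spent in $Z$ with $|t-t'|\ge a/4$ have measure at least $a^2/2$. Let $Z_t$ be the sections of $Z$, and $\omega_r$ the uniform probability on the sphere of radius $r$. Then
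\[
\frac{a^2}2|E|\le\iint_{|t-t'|\ge a/4}\langle\one_{Z_t},\omega_{|t-t'|}*\one_{Z_{t'}}\rangle\,dt\,dt'.
\]
Since $|\hat\omega_r(\xi)|\le1/(r|\xi|)$, Sobolev's inequality gives $\|\omega_r*f\|_{L^6}\le C\|f\|_{L^2}/r$. The right side is thus at most $C\int_I|Z_t|^{5/6}dt\int_I|Z_t|^{1/2}dt\le C|Z|^{4/3}$.
\end{proof}

The next lemma handles low frequencies by the compactness-uniqueness argument of \cite{BLR}.

\begin{lemma}\label{lem:low}
Let $\mu$ be admissible and $\eps>0$. There is $C$ such that $\|U\|_{-1}\le C\|U\|_X+\eps\|U\|_0$ for all $U\in\cH^s$ and all layouts $X$ with $\mu_X$ in a suitable vague neighbourhood of $\mu$.
\end{lemma}
\begin{proof}
Let $\mathcal N$ be the closed subspace of the $U\in\cH^0$ such that $w_U=0$ on the open set $\{p>0\}\times\mathring I$. By admissibility and propagation of singularities, its elements are smooth. The closed graph theorem and Rellich's theorem then show that $\mathcal N$ is finite dimensional. It is invariant under $\partial_{x_1}$, which has no compactly supported eigenfunction, real or complex. Hence $\mathcal N=\{0\}$.

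If the lemma failed, there would be $X_j$ and $U_j$ with $\mu_{X_j}\to\mu$, $\|U_j\|_0=1$, $\|U_j\|_{-1}\ge\eps$ and $\|U_j\|_{X_j}\to0$. A subsequence converges in $\cH^{-1}$ to some nonzero $U\in\cH^0$. For $h\in C_c^\infty(\mathring I)$, the continuous functions $\int h(t)w_{U_j}(\cdot,t)dt$ converge uniformly to $\int h(t)w_U(\cdot,t)dt$. This limit therefore has zero norm in $L^2(\mu)$. Thus $U\in\mathcal N$, a contradiction.
\end{proof}

\subsection{Proofs}
\begin{proof}[Proof of Proposition \ref{prop:weights}]
\step{Step 1: Hall's condition with a margin.}
Let $p^\eta(y)=\min_{|z|\le\eta}p(y+z)$ and $P_\eta(y,t)=p^\eta(y)\one_{I_\eta}(t)$. By lower semicontinuity, $P_\eta$ increases to $p$ almost everywhere as $\eta\downarrow0$. By admissibility and compactness, there are $\eta_0,a>0$ such that each ray from $\Omega_{\eta_0}$ spends a time at least $a$ in $Z_0=\{P_{\eta_0}\ge a\}$. In particular $a^2\int_{\Omega\times S}\underline g\le\int gp$, so $\kappa(\mu)>0$.

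Choose $\ell<\ell_1<\ell_2<\ell_3=\kappa(\mu)^2/\pi$. For $\eta\le\eta_0$, apply Lemma \ref{lem:rays}$(b)$ to $Z\cap Z_0$ and Lemma \ref{lem:rays}$(a)$ to $Z$. Since $|\Omega_\eta\setminus\Omega|\to0$, we get
\[
|E_{\Omega_\eta}(Z)|\le C\Big(\int_ZP_\eta\Big)^{4/3},\qquad\ell_3|E_{\Omega_\eta}(Z)|\le\int_ZP_\eta+o_{\eta\to0}(1),
\]
uniformly in $Z$, with $C$ independent of $\eta$. Use the first bound when $\int_ZP_\eta\le(C\ell_2)^{-3}$ and the second otherwise. For a small $\eta$, fixed from now on,
\begin{equation}\label{eq:hall}
\ell_2|E_{\Omega_\eta}(Z)|\le\int_ZP_\eta\qquad\text{for all Borel }Z.
\end{equation}

\step{Step 2: a fixed point.}
For Borel $\alpha:\R^3\times I\to[0,1]$, let $M[\alpha](x,\gamma)=\int_I(\alpha P_\eta)(x+t\gamma,t)dt$. For $\eps>0$, the map
\[
\alpha\longmapsto\Big(1+\ell_1\int_S\frac{\one_{\Omega_\eta}(y-t\gamma)\,d\gamma}{\eps+M[\alpha](y-t\gamma,\gamma)}\Big)^{-1}
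\]
is nondecreasing in $\alpha$ and in $\eps$. Its iterates from $\alpha=1$ decrease pointwise to a function $\alpha_\eps$ satisfying
\begin{equation}\label{eq:fixed}
1-\alpha_\eps(y,t)=\ell_1\alpha_\eps(y,t)\int_S\frac{\one_{\Omega_\eta}(y-t\gamma)\,d\gamma}{\eps+M[\alpha_\eps](y-t\gamma,\gamma)}.
\end{equation}
As $\eps\downarrow0$, $\alpha_\eps$ decreases to some $\alpha_0$. Let $Z=\{\alpha_0P_\eta=0\}$. Integrating \eqref{eq:fixed} against $\one_ZP_\eta$ gives
\[
\int_Z(1-\alpha_\eps)P_\eta=\ell_1\int_{\Omega_\eta\times S}\frac{M[\alpha_\eps\one_Z]}{\eps+M[\alpha_\eps]} .
\]
The last integrand is at most $1$. It tends to $0$ where $M[\alpha_0]>0$, that is, outside $E_{\Omega_\eta}(Z)$. Hence $\int_ZP_\eta\le\ell_1|E_{\Omega_\eta}(Z)|$, and \eqref{eq:hall} forces $\int_ZP_\eta=0$. So $\alpha_0>0$ almost everywhere on $Z_0$. By Fubini's theorem, for \emph{every} $\gamma$ we have $M[\alpha_0](x,\gamma)>0$ for almost all $x\in\Omega_\eta$. Monotone convergence in \eqref{eq:fixed} also gives, wherever $\alpha_0>0$,
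\begin{equation}\label{eq:load0}
\alpha_0(y,t)\int_S\frac{\one_{\Omega_\eta}(y-t\gamma)\,d\gamma}{M[\alpha_0](y-t\gamma,\gamma)}\le\frac1{\ell_1}.
\end{equation}

\step{Step 3: smoothing.}
Let $\phi$ be a mollifier supported in $B(0,\eta/3)$. Put $p_1=\phi*p^{\eta/3}$ and $\alpha(y,t)=\int\phi(z)\alpha_0(y+z,t)dz$. Since $p^\eta(y+z)\le p_1(y)\le p(y)$ for $|z|\le\eta/3$, the smooth function $M_1(x,\gamma)=\int_{I_\eta}\alpha(x+t\gamma,t)p_1(x+t\gamma)dt$ satisfies
\[
M_1(x,\gamma)\ge\int\phi(z)M[\alpha_0](x+z,\gamma)\,dz>0\qquad\text{on }\overline{\Omega_{\eta/3}}\times S.
\]
For $x=y-t\gamma\in\Omega_{\eta/3}$, the Cauchy--Schwarz inequality yields
\[
\frac{\alpha(y,t)^2}{M_1(x,\gamma)}\le\int\phi(z)\frac{\alpha_0(y+z,t)^2}{M[\alpha_0](x+z,\gamma)}dz .
\]
By \eqref{eq:load0}, the integral of the right side over these $\gamma$ is at most $\alpha(y,t)/\ell_1$. Choose $V$ equal to a large constant $K$ outside $\Omega_{\eta/3}$. The left side of \eqref{eq:load} is then at most $1/\ell_1+1/K\le1/\ell$.
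\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:matrix}]
We show that, after a first batch of samples, the spectral subspace of the small eigenvalues is nearly orthogonal to almost every new sample. A second batch then removes these eigenvalues.

\step{Step 1: reduction to multiples of isometries.}
Round $A$ to a $2q^{-2}$-net of $\mathcal A$, and delete its eigenvalues below $q^{-2}$. This changes $\sum A_i$ and $\Sigma$ by at most $3/q$. Divide $A$ by $1+3/q$ to restore $\Sigma\preceq1$. Now $A$ takes polynomially many values. They all act on one space $\mathbb C^d$ of polynomial dimension, outside which there is nothing to prove. Finally add $(1-\Sigma)/q$ to $A$. It suffices to bound $\sum A_i$ below by a positive constant depending only on $\rho$, knowing that $q\E A=1$, that $\|A\|\le\rho+1/q$, and that the products $AA'$ have changed by $O(1/q)$.

Fix $\rho<\rho_1<\rho_2<1$. By the prime number theorem, for large $q$ there is an odd prime $r$ with $\varrho:=(r+1)/q\in[\rho_1,\rho_2]$. Let $W$ be uniform among the $d^2$ clock-and-shift unitaries, so that $\E WBW^*=\tr B/d$ for every $B$. Let $\xi=\pm r^{-1/2}(e^{2\pi i(uj^2+u'j)/r})_{j\bmod r}$, where the sign and the residues $u,u'$ are uniform. All these choices are independent of each other and of $A$. Put
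\[
\Phi=\begin{pmatrix}A^{1/2}\\ \xi\otimes W(\varrho-A)^{1/2}\end{pmatrix}.
\]
Since $\E\xi=0$, $\E\xi\xi^*=1/r$ and $\E\tr(\varrho-A)/d=r/q$, we have
\[
\Phi^*\Phi=\varrho,\qquad q\,\E\Phi\Phi^*=1 .
\]
The set $\cV$ of values of $\Phi$ has polynomial size. Let $\theta_0=q^{-\eps_0/3}$, and say that $\Phi,\Phi'$ \emph{conflict} if $\|\Phi^*\Phi'\|>\theta_0$. We have $\|A^{1/2}A'^{1/2}\|^2\le\|AA'\|$, and Gauss sums give $|\langle\xi,\xi'\rangle|\le r^{-1/2}$ unless the pairs $(u,u')$ coincide. So $\Phi$ conflicts with any given element of $\cV$ with probability at most $\theta_0/q$. As $\sum A_i$ is a diagonal block of $\sum\Phi_i\Phi_i^*$, it suffices to bound the latter sum from below.

\step{Step 2: discarding conflicts.}
Let $\cV_j$ be the set of elements of $\cV$ that conflict with none of $\Phi_1,\dots,\Phi_j$. Let $\mathcal D(\Phi')=q\,\E[\Phi\Phi^*\one\{\Phi\text{ conflicts with }\Phi'\}]$. Then $\|\mathcal D(\Phi')\|\le\theta_0$ and $q\,\E\mathcal D(\Phi)\preceq\theta_0$. With $L=\log^2q$, Chernoff's inequality gives w.o.p., for all $j\le q$,
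\begin{equation}\label{eq:crude}
\Big\|\sum_{i\le j}\Phi_i\Phi_i^*\Big\|\le L,\qquad\Big\|\sum_{i\le j}\mathcal D(\Phi_i)\Big\|\le L\theta_0 .
\end{equation}

\step{Step 3: local moments.}
Let $j_0\le q$, $\theta\ge\theta_0$ and $a_*\le\log q$ be deterministic. Let $\Psi$ be an orthogonal projection, determined by $\Phi_1,\dots,\Phi_{j_0}$, with $\|\Psi\Phi\|\le\theta$ for all $\Phi\in\cV_{j_0}$. For $j_0\le j\le q$, put
\[
H_j=\sum_{j_0<i\le j}\Phi_i\Phi_i^*\one\{\Phi_i\in\cV_{i-1}\},\qquad t_j=\frac{j-j_0}q,\qquad\cV_j^+=\cV_j\cup\{\Psi\}.
\]
We claim that, for an absolute constant $C_1$, w.o.p.
\begin{equation}\label{eq:local}
\big\|B^*\big(H_j^a-m_a(t_j)\big)B'\big\|\le\eps_a:=L^{C_1a^2}\theta\qquad\forall a\le a_*,\ \ \forall j,\ \ \forall B,B'\in\cV_j^+ .
\end{equation}
We use induction on $a$, the case $a=0$ being trivial. Write $\eps=\eps_{a-1}$, and let $K$ denote any factor $L^{O(a)}$ with an absolute implied constant.

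Fix $B,B'\in\cV\cup\{\Psi\}$. Call step $j$ \emph{active} if $B,B'\in\cV_{j-1}^+$, and if \eqref{eq:crude} and the cases of \eqref{eq:local} of degree less than $a$ hold at time $j-1$. This is decided by $\Phi_1,\dots,\Phi_{j-1}$; write $\E_{j-1}$ for the conditional expectation given these. Let $\mathcal E_j$ be the event that step $j$ is active, $\Phi_j\in\cV_{j-1}$ and $B,B'\in\cV_j^+$. Set $\Delta_j=\one_{\mathcal E_j}B^*(H_j^a-H_{j-1}^a)B'$.

Write $H=H_{j-1}$ and $\Phi=\Phi_j$. Expanding Woodbury's formula in powers of $1/z$ gives, on $\mathcal E_j$,
\[
\Delta_j=\sum_{k+l+k'=a-1}(B^*H^k\Phi)\,\Gamma_l\,(\Phi^*H^{k'}B'),\qquad\sum_l\Gamma_lz^{-l}=\big(1-\Phi^*(z-H)^{-1}\Phi\big)^{-1}.
\]
The matrix $\Gamma_l$ is Hermitian. It is a sum of at most $2^l$ products of factors $\Phi^*H^{k_i}\Phi$ with $\sum(k_i+1)=l$. On $\mathcal E_j$ we have $\|B^*\Phi\|,\|B'^*\Phi\|\le\theta$, so the induction hypothesis gives
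\[
\|\Gamma_l-\bar\Gamma_l(t_{j-1})\|,\quad\|B^*H^k\Phi\|,\quad\|\Phi^*H^{k'}B'\|\ \le\ K\eps .
\]
Each of the three factors in a term of $\Delta_j$ is also at most $K$, so $\|\Delta_j\|\le K\eps$. Each term $Y$ satisfies $YY^*\preceq(K\eps)^2B^*H^k\Phi\Phi^*H^kB$, and symmetrically for $Y^*Y$. Since $q\E\Phi\Phi^*=1$,
\[
\|\E_{j-1}\Delta_j\Delta_j^*\|,\quad\|\E_{j-1}\Delta_j^*\Delta_j\|\ \le\ (K\eps)^2/q .
\]
We now compute the drift at an active step. On $\mathcal E_j$ we have $\pm\Phi(\Gamma_l-\bar\Gamma_l)\Phi^*\preceq K\eps\,\Phi\Phi^*$. By \eqref{eq:crude}, $\|1-q\E_{j-1}[\one_{\mathcal E_j}\Phi\Phi^*]\|\le(L+2)\theta_0$. Using the induction hypothesis and \eqref{eq:MP}, we obtain
\[
q\,\E_{j-1}\Delta_j=\sum_{k+l+k'=a-1}\bar\Gamma_l\,B^*H^{k+k'}B'+O(K\eps)=m_a'(t_{j-1})B^*B'+O(K\eps).
\]
By Freedman's inequality, all the sums $\sum_{i\le j}(\Delta_i-\E_{i-1}\Delta_i)$ are $O(K\eps)$, outside an event of probability $q^{O(1)}e^{-L}$. This permits a union bound over $B$, $B'$ and $a$.

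Suppose that \eqref{eq:crude} and the lower degree bounds hold, and that $B,B'\in\cV_j^+$. Then all the steps up to $j$ are active, and $\sum_{i\le j}\Delta_i=B^*H_j^aB'$. The Riemann sum of $m_a'$ differs from $m_a(t_j)$ by at most $K/q$. So the left side of \eqref{eq:local} is at most $K\eps_{a-1}$, which is at most $\eps_a$ if $C_1$ is large. The claim follows.

\step{Step 4: two batches.}
Let $q_1=\lfloor q(1+\rho_2)/2\rfloor$. There is $\delta\in(0,1)$, depending only on $\rho$, such that $1-q_1/q\ge\delta$ and the free Poisson law with $t=q_1/q$ is supported in $[2\delta,4]$. Apply \eqref{eq:local} with $j_0=0$, $\Psi=0$, $\theta=\theta_0$ and an even $a_*\sim(\log\log q)^2$. Then $\eps_{a_*}=q^{-\eps_0/3+o(1)}$. Let $H=H_{q_1}$, and let $\Pi$ be its spectral projection on $[0,\delta]$. For $\Phi\in\cV_{q_1}$,
\[
(1-\delta/4)^{a_*}\|\Pi\Phi\|^2\le\|\Phi^*(1-H/4)^{a_*}\Phi\|\le(1-\delta/2)^{a_*}+2^{a_*}\eps_{a_*}.
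\]
Thus w.o.p. $\|\Pi\Phi\|\le\theta:=e^{-c'a_*}$ on $\cV_{q_1}$, for some $c'>0$. This $\theta$ is smaller than every fixed power of $1/L$.

Apply \eqref{eq:local} again, with $j_0=q_1$, $a_*=2$, this $\theta$, and $\Psi=\Pi$ (or $\Psi=0$ if the last bound fails). The resulting sum $H'$ over the second batch satisfies w.o.p. $\Pi H'\Pi\succeq\frac\delta2\Pi$ and $\|H'\Pi\|\le2$. Let $f$ be a unit vector and $u=\langle(H+H')f,f\rangle$. Then $\|f-\Pi f\|^2\le u/\delta$. By the Cauchy--Schwarz inequality for the form $H'$,
\[
\frac{\delta-u}2\le\langle H'\Pi f,\Pi f\rangle=\langle H'\Pi f,f\rangle-\langle H'\Pi f,f-\Pi f\rangle\le\sqrt{2u}+2\sqrt{u/\delta}.
\]
So $u$ is bounded below in terms of $\delta$. As $\sum\Phi_i\Phi_i^*\succeq H+H'$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sampling}$(i)$]
\step{Step 1: an overloaded region.}
Choose $\kappa_1>\kappa(\mu)$ and $\eps>0$ with $(1+2\eps)\kappa_1<\kappa$, and let $\lambda=\kappa_1\sqrt q$. Some $g\in\mathcal G$ satisfies $\pi\int g\,d\mu\,dt<\kappa_1^2\int_{\Omega\times S}\underline g$. By the layer cake formula, for some $u>0$ the compact set $Z=\{g\ge u\}$ and the open set $E=\{\underline g>u\}\cap(\Omega\times S)$ satisfy $\pi(\mu\otimes dt)(Z)<\kappa_1^2|E|$.

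Divide $I$ into short closed intervals $J$. Let $Z_J$ be the compact projection of $Z\cap(\R^3\times J)$ on $\R^3$, and let $J'\supset J$ be slightly larger open intervals. Choose finitely many disjoint closed cubes $Q$, and finite unions of closed caps $S_Q\subset S$, with $Q\times S_Q\subset E$. By regularity of the measures, we can arrange that
\begin{equation}\label{eq:count}
\pi\sum_J|J'|\,\mu(Z_J)<\kappa_1^2\sum_Q|Q\times S_Q| .
\end{equation}
Take $\chi_Q\in C_c^\infty(\Omega)$ with disjoint supports, equal to $1$ on $Q$, with $\supp\chi_Q\times S_Q\subset E$. Take $\zeta_J\in C_c^\infty(J')$ equal to $1$ on $J$.

\step{Step 2: counting dimensions.}
Consider the functions $\chi_Q(x)e^{i\xi\cdot x}$ with
\[
\xi\in2\pi|Q|^{-1/3}\mathbb Z^3,\qquad\xi/|\xi|\in S_Q,\qquad\lambda\le|\xi|\le(1+\eps)\lambda .
\]
They are orthogonal on $\bigcup Q$, and their number is at least $(1-o(1))\frac{\eps\lambda^3}{2\pi^2}\sum_Q|Q\times S_Q|$. For $f$ in their span, let $z(y,t)=(e^{-it|D|}f)(y)$. Whenever $x_i\in Z_J$, expand $\zeta_Jz(x_i,\cdot)$ in a Fourier series $\sum c_ke^{-ikt}$ on $J'$, and require that $c_k=0$ for $\lambda-\sqrt\lambda\le k\le(1+\eps)\lambda+\sqrt\lambda$. Since $\limsup\mu_{X_q}(Z_J)\le\mu(Z_J)$, there are at most $\frac{\eps\lambda q}{2\pi}(\sum_J|J'|\mu(Z_J)+o(1))$ conditions. By \eqref{eq:count}, some $f$ with $\|f\|_{L^2}=1$ satisfies all of them. It has polynomially many coefficients, all bounded.

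The part of $f$ whose frequencies are at distance more than $\sqrt\lambda/2$ from the shell $\lambda\le|\xi|\le(1+\eps)\lambda$ is negligible in every Sobolev norm. So the remaining $|c_k|$ have negligible sum, and $z(x_i,\cdot)$ is negligible on $J$ when $x_i\in Z_J$.

If $x_i\notin Z_J$ and $t\in J$, then $(x_i,t)\notin Z$. The rays of $\supp\chi_Q\times S_Q$ fill a compact subset of the open set $\{g>u\}$. Hence $|x_i-x-t\gamma|\ge c>0$ for $x\in\supp\chi_Q$ and $\gamma$ near $S_Q$. Each basis function contributes to $z(x_i,t)$ a bounded multiple of
\[
\iint e^{i((x_i-x)\cdot\xi'-t|\xi'|)}\chi_Q(x)e^{i\xi\cdot x}\,dx\,d\xi' .
\]
At negligible cost we insert a smooth cutoff to $|\xi'-\xi|\le c'\lambda$, with $c'$ small. The $\xi'$-gradient of the phase is then bounded below, and each integration by parts in $\xi'$ gains a factor $O(1/\lambda)$. So $z(x_i,t)$ is negligible in this case as well.

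\step{Step 3: real initial conditions.}
Let $\chi_0\in C_c^\infty(\Omega)$ equal $1$ near all the $\supp\chi_Q$, and set $U=(f,-i\chi_0|D|f)$. By pseudolocality and the frequency localization of $f$, the function $(1-\chi_0)|D|f$ is negligible in every Sobolev norm. Thus $w_U-z$ is uniformly negligible on $\R^3\times I$. The real or the imaginary part of $U$ has $\|\cdot\|_0\ge1/2$, and its frequencies above $(1+2\eps)\lambda$ are negligible. Normalizing it gives $U_q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sampling}$(ii)$]
Fix $\kappa<\kappa_1<\kappa_2<\kappa(\mu)$ and put $\lambda_i=\kappa_i\sqrt q$. Choose $\ell<\kappa(\mu)^2/\pi$ and $\rho$ with $\kappa_2^2/(\pi\ell)<\rho<1$, and take $\eta,\alpha,p_1,V,M$ from Proposition \ref{prop:weights}.

Let $k_0\ge1$ be a large constant. Choose $b,b_1\in C_c^\infty((k_0,\lambda_2))$ with values in $[0,1]$, such that $b=1$ on $[4k_0,\lambda_1]$ and $b_1=1$ on $\supp b$. We require their $j$-th derivatives at $k$ to be $O(k^{-j})$, uniformly in $k_0$ and large $q$. The same letters denote $b(|D|)$ and $b_1(|D|)$. Let $\sB$ be self-adjoint of order $0$, with principal symbol $\beta(x,\xi/|\xi|)$, where $\beta=M^{-1/2}$. After adding a multiple of $\langle D\rangle^{-1}$, G\aa rding's inequality makes $\sB$ invertible on $L^2$. Define $\sT_y:L^2(\R^3)\to L^2(I_\eta)$ by
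\[
(\sT_yg)(t)=\alpha(y,t)^{1/2}\,(e^{-it|D|}b_1\sB g)(y).
\]

\step{Step 1: norms and angles.}
By Egorov's theorem, $e^{-it|D|}b_1\sB e^{it|D|}$ has the left symbol $b_1(k)\beta(y-t\gamma,\gamma)+r_t(y,\xi)$, where $\xi=k\gamma$. Since $b_1$ is bounded in $S^0$ and $q^{-1/2}b_1$ is bounded in $S^{-1}$, we have $|r_t|\le C\min(\langle\xi\rangle^{-1},\sqrt q\langle\xi\rangle^{-2})$. Hence $\|r_t(y,\cdot)\|_{L^2}\le Cq^{1/4}$, and $\|\sT_y-\sT_y^0\|\le Cq^{1/4}$, where $\sT_y^0$ is obtained by dropping $r_t$. The Fourier transform of $\sT_y^{0*}h$ at $k\gamma$ is
\[
e^{-ik\gamma\cdot y}b_1(k)F(k,\gamma),\qquad F(k,\gamma)=\int_{I_\eta}e^{itk}\alpha(y,t)^{1/2}\beta(y-t\gamma,\gamma)h(t)\,dt .
\]
With $F'$ attached in the same way to $y'$ and $h'$,
\begin{equation}\label{eq:gram}
\langle\sT_y^{0*}h,\sT_{y'}^{0*}h'\rangle=\frac1{2\pi^2}\int_0^{\lambda_2}b_1(k)^2k^2\int_Se^{-ik\gamma\cdot(y-y')}F\overline{F'}\,d\gamma\,dk .
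\end{equation}
For $y=y'$ and $h=h'$, Plancherel's formula in $k$ and \eqref{eq:load} bound this by $\lambda_2^2\|h\|^2/(\pi\ell)$. For $y\ne y'$, integrate by parts once in the cosine of the angle between $\gamma$ and $y-y'$. The integral over $S$ is then at most $C\|F(k,\cdot)\|_{C^1}\|F'(k,\cdot)\|_{C^1}/(k|y-y'|)$. The embedding $H^3(S)\subset C^1(S)$ and Plancherel's formula give $\int\|F(k,\cdot)\|_{C^1}^2dk\le C\|h\|^2$. So for large $q$,
\begin{equation}\label{eq:angles}
\frac1q\|\sT_y\|^2\le\rho,\qquad\frac1q\|\sT_y\sT_{y'}^*\|\le C\Big(q^{-1/4}+\frac{q^{-1/2}}{|y-y'|}\Big).
\end{equation}

\step{Step 2: the mean.}
We have $\int p_1(y)\sT_y^*\sT_y\,dy=\sB b_1\mathcal Mb_1\sB$, where
\[
\mathcal M=\int_{I_\eta}e^{it|D|}\alpha(\cdot,t)p_1e^{-it|D|}dt .
\]
By Egorov's theorem, $\mathcal M+V$ has principal symbol $M$. So $\sB(\mathcal M+V)\sB-1$ has order $-1$. Moreover $\|[\sB,b_1]\|=O(1/k_0)$, because $k_0\nabla_\xi b_1$ is bounded in $S^0$. Therefore
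\[
\|\sB b_1(\mathcal M+V)b_1\sB-b_1^2\|\le C_2/k_0 .
\]
If $b_1f=f$ and $g=\sB^{-1}f$, then $b_1g-g=\sB^{-1}[\sB,b_1]g$ has norm $O(\|g\|/k_0)$. For $y$ with law $\mu$, set
\[
A(y)=\frac{p_1(y)}{(1+C_2/k_0)\,q\,p(y)}\,\sT_y^*\sT_y .
\]
Since $V\ge0$, we have $\Sigma=q\E A\preceq1$. We fix $k_0$ so large that, for all such $f$ and $g$,
\[
\langle\Sigma g,g\rangle\ge(1-c_\rho/2)\|g\|^2-\langle Vf,f\rangle .
\]

\step{Step 3: half waves.}
We check the other hypotheses of Proposition \ref{prop:matrix}, with $\eps_0=1/10$. By \eqref{eq:angles}, $\|A\|\le\rho$, and $\|A(y)A(y')\|>q^{-1/10}$ forces $|y-y'|\le Cq^{-2/5}$. This has probability $O(q^{-6/5})$, because $p$ is bounded. The trace of $\sT_y^*\sT_y$ and its Lipschitz constant in $y$ are polynomial in $q$. As $y$ stays bounded and $p_1/p\in[0,1]$, the covering condition holds.

Proposition \ref{prop:matrix} and the Borel--Cantelli lemma now give, almost surely for large $q$ and for all $f$ with $b_1f=f$,
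\begin{equation}\label{eq:half}
\frac{c_\rho}{2\|\sB\|^2}\|f\|^2\le\frac1q\sum_{i=1}^q\int_{I_\eta}|(e^{-it|D|}f)(x_i)|^2dt+\langle Vf,f\rangle .
\end{equation}

\step{Step 4: filtering the recordings.}
Given $U\in\cH^s$, take $f=\frac12b\,(u_0+i|D|^{-1}v_0)$. Since $V$ vanishes near $\overline\Omega$, pseudolocality gives $\langle Vf,f\rangle\le C\|U\|_{-1}^2$, uniformly in $q$.

Define $\varphi$ by $\int\varphi(t)e^{itk}dt=b(k)$ for $k\in\R$. As $b$ vanishes for $k\le0$, we have $e^{-it|D|}f=\varphi*_tw_U$. Let $\zeta\in C_c^\infty(\mathring I)$ take values in $[0,1]$ and equal $1$ near $I_\eta$. Then $\|\varphi*(\zeta w_U(y,\cdot))\|_{L^2}\le\|w_U(y,\cdot)\|_{L^2(I)}$. For $t\in I_\eta$, the functions $\varphi(t-\cdot)(1-\zeta)$ are bounded in the Schwartz space, uniformly in $q$. By the Fourier representation of $w_U$, their integrals against $w_U(y,\cdot)$ are at most $C\|U\|_{-1}$. Thus \eqref{eq:half} gives $\|f\|\le C\|U\|_{X_q}+C\|U\|_{-1}$.

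Since $U$ is real, $4\|f\|^2=\|bu_0\|^2+\|b|D|^{-1}v_0\|^2$. Splitting the frequencies of $U$ at $4k_0$ and $\lambda_1$, we find
\[
\|U\|_0\le C\|U\|_{X_q}+C\|U\|_{-1}+\lambda_1^{-s}\|U\|_s .
\]
Almost surely $\mu_{X_q}\to\mu$, so Lemma \ref{lem:low} applies for large $q$. Choosing its $\eps$ with $C\eps=1-(\kappa/\kappa_1)^s$ yields \eqref{eq:sampling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:risk}]
$(i)$ Let $\kappa>\kappa(\mu)$ and take $U_q$ from Theorem \ref{th:sampling}$(i)$. The two data $\pm(\kappa\sqrt q)^{-s}U_q$ lie in the unit ball of $\cH^s$. Since $n$ is polynomial in $q$, the corresponding Gaussian laws $\mathbb P_\pm$ of $Y$ have total variation distance $o(1)$. By the triangle inequality, the average of the two errors of any estimator is at least $(\kappa\sqrt q)^{-s}\int\min(d\mathbb P_+,d\mathbb P_-)$. Let $q\to\infty$ and then $\kappa\downarrow\kappa(\mu)$.

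$(ii)$ By $(i)$, we only need to bound $\cR_{\rm GP}$ from above. Define $\sS:\cH^s\to\R^n$ by $\sS U=\sqrt{T/n}\,(w_U(x_i,t_j))_{ij}$. In polar frequency coordinates, Plancherel's formula in $t$ and the Cauchy--Schwarz inequality on $S$ give $\|\partial_tw_U(y,\cdot)\|_{L^2(\R)}\le C\|U\|_2$. Hence $\|U\|_X\le|\sS U|+C\|U\|_s/N$. For $\kappa<\kappa(\mu)$, \eqref{eq:sampling} and \eqref{eq:regime} imply
\begin{equation}\label{eq:disc}
\|U\|_0\le C|\sS U|+(1+o(1))(\kappa\sqrt q)^{-s}\|U\|_s\qquad\forall U\in\cH^s.
\end{equation}
Let $\|U\|_s\le1$. We have $U-\tilde U=U'-U''$, with
\[
U'=\tau^2(\sS^*\sS+\tau^2)^{-1}U,\qquad U''=\sqrt{T/n}\,(\sS^*\sS+\tau^2)^{-1}\sS^*\epsilon .
\]
The spectral theorem gives $\|U'\|_s\le1$ and $|\sS U'|\le\tau$. If $s_j$ are the singular values of $\sS$,
\[
\E\big(|\sS U''|^2+\tau^2\|U''\|_s^2\big)=\frac{\sigma^2T}n\sum_j\frac{s_j^2}{s_j^2+\tau^2}.
\]
By finite speed of propagation, we may compute $\sS$ on a large fixed torus. Truncating Fourier series at frequency $k$ approximates $\sS$ by an operator of rank $O(k^3)$, with squared Hilbert--Schmidt error $O(k^{3-2s})$. So the last sum is $O(k^3+k^{3-2s}\tau^{-2})$, which is $O(\tau^{-3/s})$ for $k=\tau^{-1/s}$. By \eqref{eq:regime}, $\E|\sS U''|=o(\tau)$ and $\E\|U''\|_s=o(1)$. Applying \eqref{eq:disc} to $U'$ and $U''$, with $\tau\ll q^{-s/2}$, gives $\limsup q^{s/2}\cR_{\rm GP}(X_q)\le\kappa^{-s}$. Let $\kappa\uparrow\kappa(\mu)$ along a sequence.

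$(iii)$ Let $\mu$ be a maximizer and $\ell_*=\kappa_*^2/\pi$. If $\psi\in C_c(\R^3;[0,1])$ equals $1$ on $\Omega_T$, replacing $g$ by $\psi g$ shows that $\kappa(\psi\mu)\ge\kappa(\mu)$. So we may assume that $\mu$ has compact support. Let $p_1=\phi*\mu$, where $\phi$ is a mollifier supported in $B(0,\eta)$, and let $O=\{x:\operatorname{dist}(x,\Omega^c)>\eta\}$. Applying \eqref{eq:kappa} to the translates of $g$ gives $\ell_*\int_{O\times S}\underline g\le\int gp_1$. By Lemma \ref{lem:rays}$(a)$, $\ell_*|E_O(Z)|\le\int_Zp_1$ for all $Z$.

Let $p_0$ be the uniform density on $\Omega_{2T}$, and let $E=E_\Omega(Z)\setminus E_O(Z)$. Lemma \ref{lem:rays}$(b)$ gives
\[
|E|=|E|^{1/4}|E|^{3/4}\le C|\Omega\setminus O|^{1/4}\int_Zp_0 .
\]
Fix $\delta\in(0,1)$. For small $\eta$, the admissible density $p=(1-\delta)p_1+\delta p_0$ therefore satisfies $(1-\delta)\ell_*|E_\Omega(Z)|\le\int_Zp$ for all $Z$. By Lemma \ref{lem:rays}$(a)$, $\kappa(p\,dy)^2\ge(1-\delta)\kappa_*^2$. This proves the first assertion, and with $(ii)$ the upper bound in the second. The lower bound and the last assertion follow from $(i)$, since measures of mass at most $1$ form a vaguely compact set.
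\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
Let $K=q^{\eps/2s}$. There are $\asymp K^3$ integer points with length in $[K,2K]$, and their squared lengths take at most $4K^2$ values. So there are $r\ge cK$ distinct vectors $\xi_\nu\in(2\pi/h)\mathbb Z^3$ with a common length $k\asymp K/h$. Fix a nonzero $\chi\in C_c^\infty(\Omega)$, and let $f=\chi\sum_\nu c_\nu e^{i\xi_\nu\cdot x}$ with $\sum|c_\nu|^2=1$. Then $\|f\|_{L^2}\asymp1$, by almost orthogonality. For $y\in h\mathbb Z^3$,
\[
(e^{-it|D|}f)(y)=e^{-ikt}\sum_\nu c_\nu a_\nu(y,t),\qquad a_\nu(y,t)=\int e^{iy\cdot\xi-it(|\xi_\nu+\xi|-k)}\hat\chi(\xi)\frac{d\xi}{(2\pi)^3}.
\]
Since $\big||\xi_\nu+\xi|-k\big|\le|\xi|$, each derivative of $a_\nu$ is bounded on $\R^4$, uniformly in $\nu$ and $q$.

Multiply $\sum c_\nu a_\nu$ by a fixed cutoff equal to $1$ on $\overline{\Omega_T}\times I$, and expand it in a Fourier series on a fixed box of $\R^4$. If $c'$ is small, fewer than $r$ modes have size at most $c'r^{1/4}$, and we choose $(c_\nu)$ to cancel them all. The sum of the other modes is negligible. Step 3 of the proof of Theorem \ref{th:sampling}$(i)$ now gives $U_q$ with $\|U_q\|_0=1$ and $\|U_q\|_s\le Ck^s$, whose wave is negligible at the sensors in $\overline{\Omega_T}$. At the other sensors it vanishes during $I$. As in Theorem \ref{th:risk}$(i)$, $\cR(X_q)\ge ck^{-s}\ge q^{-s/3-\eps}$ for large $q$.
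\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
$(i)$ Bounding a minimum by a mean gives $\int_{\Omega\times S}\underline g\le T^{-1}\int_{\Omega_T\times I}g$, hence the lower bound. For the upper bound, take $0\le g\le1$ equal to $1$ on the union of the rays from $\overline\Omega$ and supported close to it. For each $y$, the times at which these rays pass through $y$ lie in an interval of length at most $\min(T,\operatorname{diam}\Omega)$.

$(ii)$ Write $x=b+a\gamma$ with $b\perp\gamma$. For $t\ge0$, the ray from $x\in\Omega$ meets the sphere $RS$ only at the time $t_R=(R^2-|b|^2)^{1/2}-a$. Under $dx\,d\gamma$, the density of $t_R$ at $t>0$ is the area of $\{b:|b|^2+((R^2-|b|^2)^{1/2}-t)^2<1\}$, namely
\[
h_R(t)=\pi\Big(1-\frac{(t^2+1-R^2)^2}{4t^2}\Big)_+,\qquad\text{so that }\ \sup h_R=\pi .
\]
Let $\mu$ be a probability on $RS$ and $\varphi\in C_c((0,\infty);[0,1])$. Test \eqref{eq:kappa} with the function $\max(\varphi(t),\min(1,j\operatorname{dist}(y,RS)))$, cut off for large $|y|$, and let $j\to\infty$. This gives $\kappa(\mu)^2\int\varphi h_R\le\pi\int\varphi$. Hence $\kappa(\mu)\le1$.

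Now let $0\le\eps<1/18$ and $\theta(t)=\eps^2\one_{t\le2\eps}$. For $g\in\mathcal G$,
\[
\underline g(x,\gamma)\le(1-\theta(t_1))\,g(x+t_1\gamma,t_1)+\theta(t_1)\int_1^2g(x+t\gamma,t)\,dt .
\]
By rotation invariance, given $t_1$ the exit point has the uniform law $\omega_1$ on $\partial\Omega$. Also $(1-\theta)h_1\le\pi(1-\eps^2)$, since $h_1(t)=\pi(1-t^2/4)_+$. If $t_1\le2\eps$, then $1-4\eps\le|x|^2\le1$. For fixed $y$ and $t\in[1,2]$, the quantity $|y-t\gamma|^2$ is uniform on an interval of length $4t|y|$. It thus lies in $[1-4\eps,1]$ with probability at most $\eps\one_{|y|\le3}/|y|$. Integrating over the rays, we obtain
\[
\int_{\Omega\times S}\underline g\le\pi\int g\,d\nu\,dt,\qquad\nu=(1-\eps^2)\,\omega_1+\frac{\eps^3}{\pi|y|}\one_{|y|\le3}\,dy .
\]
So $\kappa(\nu)\ge1$. The choice $\eps=0$ gives $\kappa(\omega_1)=1$. For $\eps>0$, the mass of $\nu$ is $1-\eps^2+18\eps^3<1$, and homogeneity gives $\kappa_*>1$. The bound $\kappa_*^2\le3/2$ follows from $(i)$.
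\end{proof}
\end{document}
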